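# Graph-Time Convolutions over Perturbed Snapshots: Shift Schedules and a Stability Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph-time convolutional filter sums copies of a signal that have been shifted $k$ times in space and $l$ times in time. On a fixed graph the order of these shifts is irrelevant. It becomes relevant once each snapshot of the graph carries its own perturbation. We determine the worst-case first-order stability of integral Lipschitz filters under *every* rule for ordering the shifts. One integer read off the rule, its defect $d$, gives two-sided bounds at each spatial order $K$, for graphs of any size. At a fixed temporal order there are exactly three regimes: the stability constant is $O(\log K)$ if $d=0$, it is $\Theta(K^d)$ if $0<d<\infty$, and it grows exponentially along a subsequence otherwise. The exponential rates that occur are precisely $\sqrt{\cos(\pi/r)}+\sqrt{1+\cos(\pi/r)}$ for composite $r$, together with their limit $1+\sqrt2$. In particular, no rate lies between $1$ and $2.147$. The recursion proposed for graph-time convolutional neural networks has constant $\Theta(K^{M-1})$ at temporal order $M\ge2$, and $(1+\sqrt2)^{K+O(\log K)}$ when $M=K$.

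## 1 Introduction

Learning from time series on networks requires combining information across nodes and across instants. The graph-time convolutional neural network (GTCNN) of Sabbaqi and Isufi [1] does so by filtering over the product of a spatial and a temporal graph. To learn the coupling between the two, [1] expands the filter into monomials in the spatial and temporal shifts, and computes these by a recursion that alternates between the two shifts. It then proves stability to a perturbation of the spatial graph.

All three steps use the fact that the shifts commute, which requires the same perturbation at every instant. If link weights fluctuate within the observation window, different orders of the shifts give different operators. This paper asks *which orders are stable, and how unstable the others are*. The answer is arithmetic: the number of hops taken on each snapshot is an integer, and this leaves room for only a few growth laws.

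### 1.1 Related Works

**Stability.** The relative perturbation model and the integral Lipschitz condition come from [3]. They were carried to spatiotemporal architectures in [1], [4], while [5] treats estimation errors in Kronecker covariance filters. In these results the spatial perturbation is the same throughout the window. The closest works are [6], [7], where successive hops see different random graphs. Each fixes one order of the shifts and assumes a Lipschitz condition on a multivariate frequency response adapted to that order.

**Order of evaluation.** Algebraically equivalent evaluations of a polynomial can amplify errors very differently. This is classical for Chebyshev iterations [8] and Runge–Kutta methods [9]. The base $1+\sqrt2$ is familiar from the conditioning of the monomial basis [10]. Functions of noncommuting operators in a fixed order are studied in [11]. To our knowledge, a classification of all orders has not been considered.

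**Tools.** We use Peller's operator Lipschitz estimate [12] and the Pólya–Carlson theorem [13]. We also use the classical device of forcing an integer to vanish by means of an integer polynomial that is small on an interval (cf. [14]). The logarithmic bound for time-invariant perturbations is a routine consequence of [12] and is not claimed as new.

### 1.2 Contribution

- **C1)** *Every schedule at every order:* We bound the stability constant from both sides in terms of the defect (Theorem 1).
- **C2)** *Trichotomy and exact rates:* We compute the exponential growth rate of each schedule and determine the set of rates that occur (Theorem 2).
- **C3)** *Consequences for GTCNNs:* We find the growth of the constant for the recursion of [1], transfer the bounds to ReLU networks, and show that approximations of the PageRank filter already exhibit the instability (Corollaries 1–3).

Section 2 formulates the problem and Section 3 introduces schedules. Section 4 contains the stability results, Section 5 evaluates an example, and Section 6 concludes. Proofs are in the appendices.

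## 2 Problem Formulation

### 2.1 Graph-Time Filters over Perturbed Snapshots

Let $\mathbf S$ be a real symmetric $N\times N$ graph shift operator with $\|\mathbf S\|\le1$, such as a normalized adjacency matrix. Let $\mathbf S_T$ be the shift $t\mapsto t+1$ of the directed line or the directed cycle on $T$ instants. The filter of [1], [2] with spatial order $K\ge1$ and temporal order $1\le M<T$ is

$$\mathbf H=\sum_{k=0}^K\sum_{l=0}^M h_{kl}\,(\mathbf S_T^l\otimes\mathbf S^k).\tag{1}$$

Its coefficients are real, and its frequency response is $h(z,\lambda)=\sum h_{kl}z^l\lambda^k$.

**Definition 1.** A filter is *admissible* if, for $|z|=1$ and $\lambda,\mu\in[-1,1]$,

$$|h(z,\lambda)|\le1,\qquad |\lambda+\mu|\,|h(z,\lambda)-h(z,\mu)|\le2|\lambda-\mu|.$$

These are the normalization and integral Lipschitz conditions of [1], with constant one. We apply the relative perturbation model to each snapshot separately:

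$$\hat{\mathbf S}_t=\mathbf S+\epsilon(\mathbf E_t\mathbf S+\mathbf S\mathbf E_t),\qquad \mathbf E_t=\mathbf E_t^\top,\quad\|\mathbf E_t\|\le1.\tag{2}$$

A *hop* is now the operator $\mathbf A=\operatorname{diag}(\hat{\mathbf S}_1,\dots,\hat{\mathbf S}_T)$, and a *delay* is $\mathbf Z=\mathbf S_T\otimes\mathbf I_N$. The *sensitivity* of an implementation $\hat{\mathbf H}$ is the operator norm of $\partial_\epsilon\hat{\mathbf H}$ at $\epsilon=0$. Thus our analysis is of first order, as are the proofs in [1], [3].

### 2.2 Problem Motivation

The recursion of [1] computes the term $(k,l)$ of (1) by the operator

$$\mathbf W_{kl}=\mathbf Z\mathbf A\,\mathbf W_{k-1,l-1},\qquad \mathbf W_{k0}=\mathbf A^k,\qquad\mathbf W_{0l}=\mathbf Z^l.\tag{3}$$

Passing from a product graph to (3) leaves the nominal filter unchanged, but it can destroy stability.

**Proposition 1.** *Let $\|\mathbf S\|=1$, $n\ge1$, $T>2n$, and $h(z,\lambda)=3^{-n}((z+\lambda)^2-1)^n$. Run on the Cartesian product graph $\mathbf Z+\mathbf A$, this filter has sensitivity at most $8n/3$ to every perturbation (2). Expanded as in (1) and run by (3), it has sensitivity at least $(4/3)^n/\sqrt n$ to a rescaling of the first snapshot.*

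*Proof.* See Appendix A. ∎

## 3 Shift Schedules

### 3.1 Scheduled Filters

**Definition 2.** A *schedule* $\pi$ assigns to each $k\ge0$ and $0\le l\le M$ integers

$$0=c^0_{kl}\le c^1_{kl}\le\dots\le c^{l+1}_{kl}=k.$$

It implements (1) as $\hat{\mathbf H}=\sum h_{kl}\mathbf W_{kl}$, where

$$\mathbf W_{kl}=\mathbf A^{c^{l+1}_{kl}-c^l_{kl}}\,\mathbf Z\cdots\mathbf Z\,\mathbf A^{c^2_{kl}-c^1_{kl}}\,\mathbf Z\,\mathbf A^{c^1_{kl}}.$$

For $1\le j\le l$, the sequence $c=(c^j_{kl})_{k\ge0}$ is a *cut* of lag $l$. Its *complement* is $\bar c_k=k-c_k$.

A cut counts the hops taken before the $j$th delay, and its complement counts those taken afterwards. Every ordering of $k$ hops and $l$ delays is allowed, and it may be chosen independently for each $(k,l)$.

### 3.2 Properties

**Definition 3.** The *defect* $d_K(c)$ of a cut is the least integer $d\ge0$ with the following property: on the even indices in $(d,K]$, and separately on the odd ones, either $c$ or $\bar c$ is constant and at most $d$. We set $d_K(\pi)=\max_c d_K(c)$.

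The defect is at most $K$ and is nondecreasing in $K$.

**Proposition 2.**

*(a) $d_K(\pi)=0$ if and only if each $\mathbf W_{kl}$ with $k\le K$ takes all its hops on one snapshot, whose position depends only on $l$ and the parity of $k$.*

*(b) If some $\mathbf W_{kl}$ with $k\le K$ takes $m\ge1$ hops outside its busiest snapshot, then a cut of lag $l$ has defect at least $m/2$.*

*(c) Recursion (3) has $c^j_{kl}=\max(0,k-l+j)$ for $1\le j\le l$. Its defect is $M-1$ whenever $K>M$.*

*Proof.* See Appendix A. ∎

A second invariant governs schedules of unbounded defect. Call a cut *quasi-linear* if $c_k=\alpha_kk+\beta_k$ for all large $k$, with periodic sequences $\alpha$ and $\beta$. These sequences are unique, $0\le\alpha_k\le1$, and the *type* $\chi_k=(\alpha_k,\beta_k,c_k\bmod2)$ is eventually periodic. For each type $\chi$ and all large $k$, we therefore have a finite expansion over roots of unity,

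$$\mathbb 1[\chi_k=\chi]=\sum_\zeta b_{\chi\zeta}\,\zeta^k.\tag{4}$$

A *resonance* of the cut is a root $\zeta$ with $b_{\chi\zeta}\ne0$ for some $\chi$.

## 4 Stability Analysis

**Definition 4.** The *stability constant* $\Gamma_K(\pi)$ is the supremum of the sensitivity of $\hat{\mathbf H}$ over all $N$, $\mathbf S$, perturbations (2), and admissible filters of orders $K,M$. We write $\Gamma^0_K$ for the corresponding constant of purely spatial filters $h(z,\lambda)=p(\lambda)$.

**Theorem 1.** *There are absolute constants $C,\kappa>0$ such that the following holds for all $K$, $M$, $T>M$ and every schedule, with $d=d_K(\pi)$. If $d=0$, then*

$$\Gamma_K^0\le\Gamma_K(\pi)\le2(M+1)\Gamma^0_K\le C(M+1)\log(2K).$$

*If $d\ge1$, then*

$$\max\Big\{\Big(\frac K{80d}\Big)^d,\ e^{\kappa d}\Big\}\ \le\ \Gamma_K(\pi)\ \le\ C(M+1)^2d^2\Big(\frac{eK}d\Big)^d.\tag{5}$$

*The lower bound in (5) also holds with the defect $d\geq1$ of any single cut of lag $l$, using only two-node graphs and filters $z^lp(\lambda)$.*

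*Proof.* See Appendix B. ∎

Hence, for $d\ge1$, $\log\Gamma_K$ has the order of $d\log(eK/d)$, up to an additive $O(\log 2M)$. As $K$ grows we can be exact. For integers $r\ge1$, put

$$R_r=\sqrt{|\cos(\pi/r)|}+\sqrt{1+|\cos(\pi/r)|},$$

so that $1=R_2<R_3<R_4<\dots<R_1=1+\sqrt2$.

**Theorem 2.** *Fix $M$ and a schedule $\pi$, and let $d=\sup_Kd_K(\pi)$.*

*(i) If $d=0$, then $\Gamma_K(\pi)=\Theta(\Gamma_K^0)=O(\log K)$.*

*(ii) If $0<d<\infty$, then $\Gamma_K(\pi)=\Theta(K^d)$.*

*(iii) If $d=\infty$, then $\limsup_K\Gamma_K(\pi)^{1/K}=R_r$, where $r=1$ or $r$ is composite. Every such $r$ occurs, for every $M\ge1$.*

*In (iii), the rate is $R_1$ if some cut is not quasi-linear. Otherwise it is the largest $R_r$ for which $r$ is the multiplicative order of $-\zeta^2$ for a resonance $\zeta$ of a cut.*

*Proof.* See Appendix C. ∎

We draw three conclusions.

1. *There is a gap.* Subexponential growth forces polynomial growth. The smallest exponential rates are $R_4\approx2.147$, $R_6\approx2.297$ and $R_8\approx2.348$. Sharing the hops evenly between two snapshots, $c_k=\lfloor k/2\rfloor$, has the resonance $\mathrm i$ and hence the worst rate $R_1\approx2.414$.
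2. *One hop per snapshot cannot be scheduled stably.* Consider the causal filters of [2], for which $h_{kl}=0$ when $k>l$, with $M=K$. By Proposition 2(b) and Theorem 1 at lag $K$, every schedule that takes at most one hop per snapshot has an exponentially large constant.
3. *The lower bounds persist at finite perturbations.* The matrix $\hat{\mathbf H}$ is a polynomial of degree at most $K$ in $\epsilon$. By Bernstein's inequality, a sensitivity $\Gamma$ forces $\max_{|\epsilon|\le\epsilon_0}\|\hat{\mathbf H}-\mathbf H\|\ge\epsilon_0\Gamma/K$.

**Corollary 1.** *Recursion (3) has $\Gamma_K=\Theta(K^{M-1})$ for each fixed $M\ge2$. For $M=K$, it has $\Gamma_K=(1+\sqrt2)^{K+O(\log K)}$.*

**Corollary 2.** *Consider ReLU GTCNNs $\Phi$ with $L$ layers, $F$ hidden features, one input feature, one output feature, and admissible filters run by $\pi$. The supremum, over networks, graphs, perturbations and inputs, of*

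$$\limsup_{\epsilon\to0}\frac{\|\hat\Phi(\mathbf x)-\Phi(\mathbf x)\|_2}{|\epsilon|\,\|\mathbf x\|_2}$$

*lies between $\Gamma_K(\pi)/2$ and $LF^{L-1}\Gamma_K(\pi)$.*

**Corollary 3.** *Let $f_K$ be the degree-$K$ Chebyshev truncation of the PageRank response $(1-\tau)/(1-\tau\lambda)$, where $\sqrt{2-\sqrt2}<\tau<1$ (for example, $\tau=0.85$). Its sensitivity to time-invariant perturbations is bounded in $K$. For every schedule of unbounded defect, there are a lag $l$, a fixed two-node graph, and a fixed perturbation (2) for which the sensitivity of $z^lf_K(\lambda)$ grows exponentially along a subsequence.*

*Proofs.* See Appendix D. ∎

**Comparison with alternative bounds.**

*GTCNN [1]:* For a time-invariant perturbation, the filter constant in [1] is $2(1+\delta T\sqrt N)$, where $\delta$ is a bounded eigenvector misalignment. It does not depend on $K$. No bound of that form extends to (2) under recursion (3), since the sensitivity is already unbounded for $N=2$ and $T=3$. A schedule of defect zero, such as taking all hops first, has constant $O(M\log 2K)$ for every $N$ and $T$.

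*Stochastic perturbations [6], [7]:* These are mean-square bounds that assume a multivariate Lipschitz condition. Our worst-case results identify when the ordinary condition on $h(z,\lambda)$ suffices, and quantify the loss when it does not.

*Other implementations:* We classify implementations of (1) with one ordering per coefficient. Implementations that combine several orderings are outside the classification, and Proposition 1 shows that they can behave better than a given schedule.

## 5 Numerical Illustration

The values in this section come from closed forms, and no model is trained. Let $\mathcal T_K$ be the Chebyshev polynomial, let $M=K$ be even, and take

$$h(z,\lambda)=\frac{z^K}{2\lambda}\int_0^\lambda\mathcal T_K(x)\,dx.$$

This filter is admissible by (6) below. On any graph with eigenvalue $1$, place a corresponding unit eigenvector at the first instant, and set $\mathbf E_1=\mathbf I$ and all other $\mathbf E_t=\mathbf 0$. The derivative of the output has norm $2|\sum_kh_{kK}c^1_{kK}|$, which gives the following values.

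| Schedule | Closed form | $K=4$ | $K=8$ | $K=12$ | $K=20$ |
|---|---|---|---|---|---|
| All hops first | $K^2/(K^2-1)$ | 1.067 | 1.016 | 1.007 | 1.003 |
| Recursion (3) | $2^{K-1}/(K+1)$ | 1.6 | 14.2 | 157.5 | 24966.1 |

The two implementations agree exactly on every time-invariant graph.

## 6 Conclusion

When snapshots are perturbed separately, the stability of a graph-time convolution depends on the order of its shifts. The defect determines whether the stability constant is at most logarithmic, an integer power of the filter order, or exponential along a subsequence. In the last case we found the exact rate. The schedules that retain the stability of a spatial filter are those that take all hops on one snapshot, chosen according to the lag and the parity of the order. Directed spatial graphs and random perturbations remain to be classified.

## Appendix A: Proofs of Propositions 1 and 2

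**Proposition 1.** Let $\mathbf X=\mathbf Z+\mathbf I_T\otimes\mathbf S$. On the eigenspace of a spatial eigenvalue $\lambda$, the operator $\mathbf X^2-\mathbf I$ acts as $\mathbf S_T^2+2\lambda\mathbf S_T+(\lambda^2-1)\mathbf I$. Its norm is at most $2+2|\lambda|-\lambda^2\le3$. Since $\|\mathbf X\|\le2$ and $\|\partial_\epsilon\mathbf A\|\le2$, the product rule gives the bound $8n/3$.

At lag $n$, the expanded filter has $h_{kn}=0$ for $k>n$ and $h_{nn}=3^{-n}\binom{2n}n$. For $k\le n$ we have $\mathbf W_{kn}=(\mathbf Z\mathbf A)^k\mathbf Z^{n-k}$, whose block $(n+1,1)$ involves $\hat{\mathbf S}_1$ only if $k=n$. Take $\mathbf E_1=\mathbf I$ and all other $\mathbf E_t=\mathbf 0$. The corresponding block of $\hat{\mathbf H}$ has derivative $2h_{nn}\mathbf S^n$, and $2\binom{2n}n\ge4^n/\sqrt n$. ∎

**Proposition 2.** (a) Defect zero means that, on each parity class, every cut is identically $0$ or identically $k$. As the cuts are nondecreasing in $j$, this is the stated condition.

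(b) Let $d$ be the largest defect at lag $l$. If $k\le d$, then $m\le d$. Otherwise take the last $j\le l$ with $c^j_{kl}\le d$. Then $c_{kl}^{j+1}\ge k-d$, so one snapshot carries at least $k-2d$ hops and $m\le2d$.

(c) Unrolling (3) gives the formula for the cuts. Their complements are $\min(k,l-j)$, so $d_K\le M-1$. For $M\ge2$, consider the cut $(l,j)=(M,1)$ at the indices $K-2$ and $K$, both of which exceed $M-2$. The cut differs at these indices and its complement equals $M-1$. Hence $d_K>M-2$. ∎

## Appendix B: Proof of Theorem 1

Throughout, $p=\sum p_k\lambda^k$ is a real polynomial of degree at most $K$, and $\|p\|$ is its maximum modulus on $[-1,1]$. Write $w\in\mathbb C$ as $(u+u^{-1})/2$ with $|u|\ge1$, and set $\rho(w)=|u|$. The set $\{\rho\le R\}$ is a filled ellipse with foci $\pm1$ and semi-axes $(R\pm R^{-1})/2$. We use the inequalities of Markov and Bernstein [15]:

$$\|p'\|\le K^2\|p\|,\qquad |p(w)|\le\rho(w)^K\|p\|.$$

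Let $\|p\|_*$ be the norm whose unit ball is given by the two conditions of Definition 1. It is invariant under $\lambda\mapsto-\lambda$, so passing to the even or odd part does not increase it. With $f=\lambda p$, we have

$$\|p\|_*\le K^2\|p\|,\qquad\tfrac12\|f'\|\le\|p\|_*\le2\|f'\|.\tag{6}$$

The first inequality follows from Markov's, and the second from $f'=p+\lambda p'$. The third follows from $\|p\|\le\|f'\|$ and the identity

$$(\lambda+\mu)\frac{p(\lambda)-p(\mu)}{\lambda-\mu}=2\,\frac{f(\lambda)-f(\mu)}{\lambda-\mu}-p(\lambda)-p(\mu).\tag{7}$$

For an integer sequence with $0\le c_k\le k$, define

$$\mathbf D_c(p,\mathbf E)=\sum_kp_k\sum_{m=0}^{c_k-1}\mathbf S^{k-1-m}(\mathbf E\mathbf S+\mathbf S\mathbf E)\mathbf S^m.$$

Let $\gamma_K(c)$ be the supremum of its norm over $\|p\|_*\le1$ and symmetric contractions $\mathbf S,\mathbf E$. For the sequence $\iota_k=k$, we have $\gamma_K(\iota)=\Gamma_K^0$ and

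$$\mathbf D_c+\mathbf D_{\bar c}^\top=\mathbf D_\iota.\tag{8}$$

In an eigenbasis of $\mathbf S$, the matrix $\mathbf D_c$ is obtained by multiplying entry $(a,b)$ of $\mathbf E$ by $G_c(\lambda_a,\lambda_b)$, where

$$G_c(\lambda,\mu)=(\lambda+\mu)\frac{p(\lambda)-Q_c(\lambda,\mu)}{\lambda-\mu},\qquad Q_c(\lambda,\mu)=\sum_kp_k\lambda^{k-c_k}\mu^{c_k}.$$

Both are polynomials. Take the two-node graph with eigenvectors $(1,\pm1)$ and eigenvalues $\lambda,\mu\in[-1,1]$, and let $\mathbf E=\operatorname{diag}(1,-1)$, which swaps these eigenvectors. This gives the test inequality

$$|G_c(\lambda,\mu)|\le\gamma_K(c)\|p\|_*,\qquad\text{where in particular}\quad G_c(1,1)=2\sum_kc_kp_k.\tag{9}$$

**Lemma 1.** *For every cut $c$ of $\pi$, each of $\Gamma_K^0$, $\gamma_K(c)$ and $\gamma_K(\bar c)$ is at most $\Gamma_K(\pi)$. Moreover,*

$$\Gamma_K(\pi)\le(M+1)^2\max\{\Gamma^0_K,\max_c\gamma_K(c)\},\qquad2\le\Gamma_K^0\le C\log(2K).$$

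*Proof.* Write $h=\sum_lz^lh_l(\lambda)$. Each $h_l$ is a Fourier coefficient of $h$, so $\|h_l\|_*\le1$. Conversely, $z^lp(\lambda)$ is admissible if $\|p\|_*\le1$. Block $(t+l,t)$ of $\partial_\epsilon\hat{\mathbf H}$ at zero is

$$\sum_{j=0}^l\big[\mathbf D_{c^{j+1}}(h_l,\mathbf E_{t+j})-\mathbf D_{c^j}(h_l,\mathbf E_{t+j})\big],\tag{10}$$

where $c^j=(c^j_{kl})_k$ and times on the cycle are taken modulo $T$. Perturbing by $\mathbf E$ all snapshots, only those before a cut, or only those after it produces $\mathbf D_\iota$, $\mathbf D_c$ or $\mathbf D_{\bar c}^\top$, respectively. This proves the first claim.

Expression (10) has at most $2l+1$ nonzero terms. The part of $\partial_\epsilon\hat{\mathbf H}$ at lag $l$ has the norm of its largest block. Summing over $l$ gives the factor $(M+1)^2$.

Taking $p=\lambda$ in (9) shows $\Gamma^0_K\ge2$. For the upper bound, Peller's theorem [12] states that, for self-adjoint $\mathbf X,\mathbf Y$ and compactly supported $\phi\in C^1(\mathbb R)$,

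$$\|\phi(\mathbf X)-\phi(\mathbf Y)\|\le C\|\mathbf X-\mathbf Y\|\int_0^\infty\|\phi(\cdot+s)-2\phi+\phi(\cdot-s)\|_\infty\frac{ds}{s^2}.$$

If $\|p\|_*\le1$, then $\|f\|\le1$, $\|f'\|\le2$ and $\|f''\|\le2K^2$. Extend $f$ outside $[-1,1]$ by its tangent lines, and multiply by a fixed smooth cutoff equal to one on $[-1,1]$. For the resulting $\phi$, the integrand is $O(\min\{K^2,s^{-1},s^{-2}\})$, so the integral is $O(\log2K)$. By (7),

$$\mathbf D_\iota=2\,\partial_\epsilon f(\mathbf S+\epsilon\mathbf E)|_{\epsilon=0}-p(\mathbf S)\mathbf E-\mathbf Ep(\mathbf S).$$

The bound follows for $\|\mathbf S\|<1$, and by continuity for $\|\mathbf S\|=1$. ∎

**Lemma 2.** *Let $\|p\|\le1$, $1\le d\le K$ and $B=(eK/d)^d$. Then $|p_k|\le B$ for $k\le d$, and $\|\sum_{k>d}p_k\lambda^{k-d}\|\le(d+2)B$.*

*Proof.* Put $\eta=d/K$. On $|w|\le\eta$ we have $\rho(w)\le\eta+\sqrt{1+\eta^2}\le e^\eta$, so $|p(w)|\le e^d$. Cauchy's estimate gives $|p_k|\le e^d\eta^{-k}$, which is at most $B$ for $k\le d$.

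It follows that the polynomial $w^{-d}(p(w)-\sum_{k\le d}p_kw^k)$ is bounded by $(d+2)B$ on the circle $|w|=\eta$ and at real points with $\eta\le|w|\le1$. The maximum principle covers $|w|<\eta$. ∎

If $d=0$, then (10) is a sum of two terms $\mathbf D_\iota$, one for each parity, and the claim follows from Lemma 1. From now on $d\ge1$. The proof has three parts.

**Upper bound.** Let $c$ be a cut, and let $p$ be even or odd with $\|p\|_*\le1$. Suppose that $c_k=b\le d$ for the indices $d<k\le K$ of that parity. The terms of $\mathbf D_c$ with $k\le d$ have total norm at most $d(d+1)B$. The others sum to

$$q(\mathbf S)\sum_{m<b}\mathbf S^{b-1-m}(\mathbf E\mathbf S+\mathbf S\mathbf E)\mathbf S^m,\qquad q(\lambda)=\sum_{k>d}p_k\lambda^{k-b}.$$

By Lemma 2, this has norm at most $2d(d+2)B$. Thus $\|\mathbf D_c\|\le8d^2B$. If instead $\bar c$ is constant, (8) adds at most $\Gamma_K^0$.

Summing over the two parities gives $\gamma_K(c)\le16d^2B+2\Gamma_K^0$. Since $B\ge eK$, Lemma 1 yields the upper bound in (5).

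**First lower bound.** Fix a cut $c$ of defect $d$, and write $\Gamma=\Gamma_K(\pi)$. By Lemma 1, (9) holds with $\Gamma$ for both $c$ and $\bar c$.

We may assume $K\ge80d$. Let $n$ be the largest odd integer not exceeding $K/(d+1)$, so that $n\ge K/(4d)\ge20$. For $s\in\{d,d+1\}$, consider

$$p(\lambda)=\frac1\lambda\int_0^\lambda\mathcal T_n(x)^s\,dx.$$

It has degree at most $K$, with $\|p\|\le1$ and $\|p\|_*\le2$. It contains only powers $k\ge s$ of the parity of $s$, and $|p_s|=n^s/(s+1)$.

Choose a parity class on which the property in Definition 3 fails for $d-1$. Replacing $c$ by $\bar c$ if needed, we have $c_k=b\le d$ on this class for $d<k\le K$. One of two cases must hold.

*Case 1: $d$ belongs to the class and $c_d\ne b$.* Take $s=d$. Then $\sum c_kp_k=b\,p(1)+(c_d-b)p_d$, and (9) gives

$$\Gamma\ge\frac{n^d}{d+1}-d.$$

*Case 2: $c_k=d$ for all $d\le k\le K$ in the class.* Take $s$ in the class, so that $Q_c(\lambda,1)=\lambda^{-d}p(\lambda)$. On $[0,1/n]$, the polynomial $\mathcal T_n$ has constant sign and $|\mathcal T_n(x)|=\sin(n\arcsin x)\ge2nx/\pi$. Therefore $|p(1/n)|\ge(2/\pi)^s/(s+1)$. Inequality (9) at $(1/n,1)$ gives

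$$\Gamma\ge\Big(\frac2\pi\Big)^{d+1}\frac{n^d-1}{2d+4}.$$

In both cases, $\Gamma\ge(n/20)^d\ge(K/(80d))^d$.

**Second lower bound.** If $d\le K/160$, the first bound gives $\Gamma\ge2^d$. For bounded $K$, the inequality $\Gamma\ge2$ suffices after decreasing $\kappa$. It remains to prove the following for large $K$, with $a=\lfloor K/1000\rfloor$:

$$K^2\Gamma<4^a\quad\Longrightarrow\quad d\le2a+1.\tag{11}$$

Indeed, $2a+1\le K/160$ for large $K$, so $d>K/160$ then forces $\Gamma\ge4^a/K^2\ge e^{\kappa K}\ge e^{\kappa d}$.

Assume $K^2\Gamma<4^a$. For $2a\le k\le K-2a$, the polynomial $p=\lambda^k(\lambda^2-1)^a$ has $\|p\|\le4^{-a}$. By (6) and (9),

$$\Big|\sum_{m=0}^a(-1)^{a-m}\binom am c_{k+2m}\Big|<1.$$

The sum is an integer, so it vanishes.

Fix a parity class in $[2a,K]$ and list it as $k_1+2m$ for $0\le m\le m_1$. Here $k_1\le2a+1$ and $m_1>K/3$. The $a$th differences of $v_m=c_{k_1+2m}$ vanish, so $v$ is a polynomial in $m$ of some degree $g<a$.

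Suppose $g\ge2$. The $g$th difference of $v$ is a nonzero integer. With step $s=\lfloor K/(3g)\rfloor\ge K/(4g)$, the $g$th difference therefore has modulus at least $s^g$. It is also at most $2^gK$, because $0\le v_m\le K$. Hence $(K/(8g))^g\le K$. The left side increases for $2\le g\le a$, so it is at least $(K/16)^2>K$, a contradiction.

Thus $v_m=v_0+\theta m$ with $\theta\in\mathbb Z$. The constraint $0\le v_m\le k_1+2m$ at $m=0$ and at $m=m_1>k_1$ gives $\theta\in\{0,1,2\}$.

If $\theta=1$, take $p=\lambda^{k_1}(1-\lambda^2)^{m_1}$. Then $\|p\|\le1$, $p(1)=0$ and $Q_c(1,\mu)=\mu^{v_0}(1-\mu)^{m_1}$. Inequality (9) at $(1,-1/2)$ gives

$$\tfrac13\,2^{-2a-1}(3/2)^{K/3}\le K^2\Gamma<4^a,$$

which is false for large $K$. So $\theta\in\{0,2\}$, meaning that $c$ or $\bar c$ is constant on the class and at most $k_1\le2a+1$. This proves (11) and the theorem. ∎

## Appendix C: Proof of Theorem 2

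Parts (i) and (ii) follow from Theorem 1, since $d_K=d$ for large $K$. For a cut, put

$$R(c)=\max\{1,\limsup_K\gamma_K(c)^{1/K}\}.$$

By Lemma 1, $\limsup_K\Gamma_K^{1/K}$ is the largest $R(c)$ over the finitely many cuts. We compute $R(c)$ and then determine its possible values.

For $|\zeta|=1$, we have $(|\zeta-1|+|\zeta+1|)/2=\sqrt{1+|\operatorname{Im}\zeta|}$. Hence

$$\rho(\zeta)=\sqrt{|\operatorname{Im}\zeta|}+\sqrt{1+|\operatorname{Im}\zeta|}.\tag{12}$$

Cauchy's estimate on the unit circle now gives $|p_k|\le(1+\sqrt2)^K\|p\|$, and so

$$\gamma_K(c)\le K(K+1)(1+\sqrt2)^K.\tag{13}$$

**Lemma 3.** *Let $a_k=O(k)$, $\mathcal L(p)=\sum a_kp_k$ and $R\ge1$. If $\limsup_n|\mathcal L(\mathcal T_n)|^{1/n}\le R$, then $\Psi(w)=\sum a_kw^{-k-1}$ continues analytically from $\{|w|>1\}$ to $\{|w|>1\}\cup\{\rho>R\}$.*

*Proof.* With $w=(u+u^{-1})/2$, the Chebyshev generating function reads

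$$\frac1{w-\lambda}=\frac2{u-u^{-1}}\Big(1+2\sum_{n\ge1}\mathcal T_n(\lambda)u^{-n}\Big).\tag{14}$$

For large $|w|$, the series converges uniformly on the disc $|\lambda|\le2$. The functional $\mathcal L$ is continuous for the uniform norm on this disc, so it can be applied termwise. The left side gives $\Psi(w)$, and the right side gives a function analytic on $\{\rho>R\}$. The two agree on $\{|w|>1\}\cap\{\rho>R\}$, because this set is connected. ∎

**Cuts that are not quasi-linear.** The Pólya–Carlson theorem [13] states that an integer power series converging in the unit disc either has the unit circle as its natural boundary or equals $P(x)/(1-x^q)^m$ for a polynomial $P$ and positive integers $q,m$.

Suppose $R(c)<1+\sqrt2=\rho(\mathrm i)$. By (6) and (9), Lemma 3 applies with $a_k=c_k$, so $\Psi$ continues across the unit circle near $\mathrm i$. Therefore $\sum c_kx^k$ has the rational form above, and $c_k$ is eventually a polynomial on each residue class modulo $q$. Since $0\le c_k\le k$, the cut is quasi-linear. Together with (13), this shows $R(c)=R_1$ for every cut that is not quasi-linear.

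**Quasi-linear cuts.** Let $R_*$ be the largest $\rho(\zeta)$ over the resonances. We show $R(c)=R_*$. Constants in this part may depend on $c$.

For the upper bound, let $\|p\|\le1$, $\eta=1/(4K^2)$ and $\eta\le|\lambda|,|\mu|\le1$. If a large index $k$ has type $\chi=(\alpha,\beta,\nu)$, then

$$\lambda^{k-c_k}\mu^{c_k}=\operatorname{sgn}(\lambda\mu)^\nu\,|\mu/\lambda|^\beta\,x_\alpha^k,\qquad x_\alpha=\operatorname{sgn}(\lambda)|\lambda|^{1-\alpha}|\mu|^\alpha\in[-1,1].$$

The finitely many initial coefficients $p_k$ are polynomially bounded in $K$, by Lemma 2. By (4), up to a polynomially bounded error, $Q_c(\lambda,\mu)$ equals

$$\sum_{\chi,\zeta}b_{\chi\zeta}\operatorname{sgn}(\lambda\mu)^\nu\,|\mu/\lambda|^\beta\,p(\zeta x_\alpha).$$

The ellipses are convex and symmetric, so $\rho(\zeta x_\alpha)\le R_*$. Thus $|Q_c|\le K^{O(1)}R_*^K$ at these points.

Every point of $[-1,1]^2$ is within $\eta$ of such a point in each coordinate. Markov's inequality gives, for the maximum norm on the square,

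$$\|Q_c\|\le K^{O(1)}R_*^K+\tfrac12\|Q_c\|.$$

It also gives $\|G_c\|\le2K^2\|Q_c\|$, since $p(\lambda)=Q_c(\lambda,\lambda)$. Expand $G_c=\sum_{m,n\le K}g_{mn}\mathcal T_m(\lambda)\mathcal T_n(\mu)$, where $|g_{mn}|\le4\|G_c\|$. Then $\mathbf D_c=\sum g_{mn}\mathcal T_m(\mathbf S)\mathbf E\,\mathcal T_n(\mathbf S)$ has norm at most $K^{O(1)}R_*^K$. Hence $R(c)\le R_*$.

For the lower bound, take a resonance $\zeta\ne\pm1$, arising from a type of slope $\alpha$. For $0<|\mu|<1$, put $a_k=1-\mu^{c_k}$. Then $\mathcal L(p)=\frac{1-\mu}{1+\mu}G_c(1,\mu)$, so Lemma 3 applies with $R=R(c)$.

By (4), $\Psi$ is rational. Distinct pairs $(\zeta,\alpha)$ give distinct points $\zeta|\mu|^\alpha$, and the residue at this point is

$$-\sum_{\beta,\nu}b_{(\alpha,\beta,\nu),\zeta}\operatorname{sgn}(\mu)^\nu|\mu|^\beta.$$

The functions $\operatorname{sgn}(\mu)^\nu|\mu|^\beta$ are linearly independent. The residue is therefore a nonzero analytic function of $\mu$ on at least one of $(0,1)$ and $(-1,0)$, and it is nonzero for some $\mu$ with $|\mu|$ arbitrarily close to one. For these $\mu$, Lemma 3 forces $\rho(\zeta|\mu|^\alpha)\le R(c)$. Letting $|\mu|\to1$ gives $\rho(\zeta)\le R(c)$. As $\rho(\pm1)=1$, we conclude that $R(c)=R_*$.

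**Form of the rate.** The sequences in (4) take rational values, so the set of resonances is closed under Galois conjugation. Let $\xi=-\zeta^2$ have order $r$. As $\zeta$ runs through its conjugates, $\xi$ runs through all primitive $r$th roots of unity, and $|\operatorname{Im}\zeta|=|1+\xi|/2$ has maximum $|\cos(\pi/r)|$. By (12), $R(c)$ is the largest of the corresponding $R_r$. This is the formula in the theorem.

**Exclusion of primes.** If $R(c)=R_2=1$, all resonances are $\pm1$. The type is then eventually constant on each parity class. There $c_{k+2}-c_k=2\alpha$ is an even integer, so $\alpha\in\{0,1\}$. Hence $c$ or $\bar c$ is eventually constant on each class, and the defect of $c$ is bounded. So $r=2$ does not occur in (iii).

Now suppose $R(c)=R_r$ for an odd prime $r$. Then every resonance has $-\zeta^2$ of order in $[2,r]$, and some pair $(\chi,\zeta)$ with $b_{\chi\zeta}\ne0$ attains the order $r$. Extend the types periodically to all integers, and for $j\in\{0,1\}$ set

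$$v_m=(-1)^m\,\mathbb 1[\chi_{2m+j}=\chi].$$

The coefficient of $(-\zeta^2)^m$ in $v$ is $\zeta^j(b_{\chi\zeta}+(-1)^jb_{\chi,-\zeta})$. Choose $j$ so that it is nonzero.

Split $v=v'+v''$, where $v'$ collects the frequencies of order $r$. Both parts are real and have mean zero. The sequence $v'$ is nonconstant with period $r$, and $v''$ has the even period $(r-1)!$, which is coprime to $r$. By the Chinese remainder theorem, $m$ can be varied modulo $r$ while its residue modulo $(r-1)!$ stays fixed.

Since $v_m\in\{0,1\}$ for even $m$, it follows that $v'$ takes exactly two values, which differ by one. Its mean is zero, so these values are $-\theta$ and $1-\theta$ with $r\theta\in\mathbb Z$. Then $v''_m=\theta$ for even $m$. Likewise $v''_m=\theta-1$ for odd $m$, where $v_m\in\{-1,0\}$. The zero mean of $v''$ forces $\theta=1/2$, which is impossible because $r$ is odd.

**Attainment.** Let $(u_m)$ be a $0/1$ sequence of even period $q$, and let $U(x)=\sum_{m<q}u_mx^m$. Define the cut of lag one by $c_{2m}=u_m$ for $m\ge1$ and $c_k=0$ otherwise. Let all other cuts be zero.

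Apart from the trivial resonance $1$, the resonances are the $\zeta$ for which $\xi=-\zeta^2$ satisfies $\xi^q=1$ and $U(-\xi)\ne0$.

- For $r=1$, take $q=2$ and $U=1$. Then $\xi=1$ occurs.
- For even $r\ge4$, take $q=r$ and $U=1+x$. The orders that occur are the divisors of $r$ other than $1$.
- For odd composite $r$, choose a divisor $a$ with $1<a<r$. Take $q=2r$ and $U=(1+x)(x^r-1)/(x^a-1)$, which has coefficients in $\{0,1\}$. Then $U(-\xi)=(1-\xi)(\xi^r+1)/(\xi^a+1)$ vanishes at the orders $1$ and $2r$, but not at the order $r$. All remaining divisors of $2r$ are smaller than $r$.

In each case the rate is $R_r>1$, so the defect is unbounded by (i) and (ii). ∎

## Appendix D: Proofs of Corollaries 1–3

**Corollary 1.** The first statement follows from Proposition 2(c) and Theorem 1. For $M=K$, the upper bound follows from (13) and Lemma 1.

For the lower bound, put $\varphi(s)=\sum_kp_k\max(0,k-s)$. Applying (9) to the cuts of lag $K$ gives $|\varphi(s)|\le\Gamma_K\|p\|_*/2$ for every integer $s\ge0$. Since $p_s=\varphi(s-1)-2\varphi(s)+\varphi(s+1)$, we get $|p_s|\le2\Gamma_K\|p\|_*$ for $s\ge1$. Taking $p=\mathcal T_K$ yields

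$$\tfrac12\big((1+\sqrt2)^K-1\big)\le|\mathcal T_K(\mathrm i)|\le1+2K^3\Gamma_K.\qquad∎$$

**Corollary 2.** The upper bound is the layerwise argument of [1], [3]. Each nominal filter has norm at most one, by von Neumann's inequality applied to $h(\mathbf S_T,\lambda)$. Each feature at layer $\ell\ge1$ therefore has norm at most $F^{\ell-1}\|\mathbf x\|_2$. Up to $O(\epsilon^2)$, the largest feature errors satisfy

$$e_1\le|\epsilon|\Gamma_K\|\mathbf x\|_2,\qquad e_{\ell+1}\le F\big(e_\ell+|\epsilon|\Gamma_KF^{\ell-1}\|\mathbf x\|_2\big).$$

Induction gives the constant $LF^{L-1}\Gamma_K$.

For the lower bound, the ReLU $\sigma$ satisfies $\mathbf y=\sigma(\mathbf y)-\sigma(-\mathbf y)$. So one of the two networks $\sigma(\pm\mathbf H\mathbf x)$ changes by at least half as much as $\mathbf H\mathbf x$. Further layers with the filter $h=1$ preserve this output. ∎

**Corollary 3.** Let $u=\rho(1/\tau)$. The assumption on $\tau$ is equivalent to $1<u<R_4$. By (14), $f_n-f_{n-1}=b\,u^{-n}\mathcal T_n$ for $n\ge1$, with a constant $b\ne0$. The sensitivity to time-invariant perturbations is thus at most $|b|\sum_nu^{-n}n^2\Gamma_n^0<\infty$.

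Take a cut $c$ with $R(c)\ge R_4$. We claim that, for some $\mu\in(-1,1]$, the functional $\mathcal L(p)=G_c(1,\mu)$ satisfies $\limsup_n|\mathcal L(\mathcal T_n)|^{1/n}>u$. If $c$ is not quasi-linear, take $\mu=1$. Otherwise take $\mu$ for which Appendix C produces a pole with $\rho(\zeta|\mu|^\alpha)>u$. In both cases, the opposite inequality would contradict Lemma 3 with $R=u$.

Hence $\mathcal L(f_K)-\mathcal L(f_{K-1})$ grows exponentially in modulus along a subsequence, and so does $\mathcal L(f_K)$. By the two-node construction in (9) and by (10), $|\mathcal L(f_K)|$ bounds from below the sensitivity for one fixed graph and one fixed perturbation. ∎
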